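\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\fd}{f^\delta}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Fun}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Exactness of Derivative Free Total Variation Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative free total variation regularization replaces the total variation by a double integral of difference quotients. Its minimizers are known to converge to the Rudin--Osher--Fatemi minimizer as the kernel concentrates. We ask whether this limit is ever reached, and show that on the unit interval it is. For a radially decreasing kernel with support radius $\ve\le 1/2$, the two minimizers coincide for all data with values in $[0,1]$ if and only if the regularization parameter is at least $\ve(1-\ve)$. The limit is also reached for unbounded data in $BMO$. Moreover, piecewise constant finite elements solve the nonlocal problem with cellwise averaged data exactly, on every mesh. Both phenomena fail in two dimensions.
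\end{abstract}

\section{Introduction}

Total variation denoising \cite{ROF} assigns to data $\fd\in L^2(\Omega)$, $\Omega\subset\R^N$, the minimizer $u$ of
\[
 \Fun(v):=\frac12\int_\Omega (v-\fd)^2\,dx+\alpha|Dv|,
\]
where $\alpha>0$ and $|Dv|$ is the total variation of $v$. Bourgain, Brezis and Mironescu \cite{BBM} and D\'avila \cite{Dav} showed that the double integrals
\[
 \Reg_\varphi(v):=\int_\Omega\int_\Omega\frac{|v(x)-v(y)|}{|x-y|}\,\varphi(x-y)\,dx\,dy
\]
tend to $K_{1,N}|Dv|$ when the radial probability density $\varphi$ concentrates at the origin. Here $K_{1,N}$ is the mean of $|x_1|$ over the unit sphere. This led Pontow and Scherzer \cite{PS} to study, for radially decreasing $\varphi$, the \emph{derivative free} functional
\[
 \Fun_\varphi(v):=\frac12\int_\Omega (v-\fd)^2\,dx+\frac{\alpha}{K_{1,N}}\Reg_\varphi(v);
\]
see also Aubert and Kornprobst \cite{AK}. In \cite{PS} it is proved that $\Fun_\varphi$ has a unique minimizer $u_\varphi$, and the convergence $u_\varphi\to u$ is deduced from a theorem of Ponce \cite{Pon}.

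Pontow and Scherzer also evaluate $\Reg_\varphi$ on $\Omega=(0,1)$ for the kernels $\varphi_n=\frac n2\chi_{[-1/n,1/n]}$. Their formulas show that on each Haar function the values \emph{equal} the total variation from some $n$ on. In this paper we ask whether the sequence of minimizers becomes stationary as well. This does not follow from such evaluations. We always have $\Reg_\varphi(v)\le|Dv|$, and $\Reg_\varphi$ is finite on many functions of infinite variation. For noisy data one might therefore expect some fine oscillations to survive in $u_\varphi$.

We show that none survive. Let $\varphi$ be radially decreasing with support $[-\ve,\ve]$, where $\ve\le1/2$. Then
\begin{equation}\label{eq:main}
 u_\varphi=u\ \text{ for all measurable }\fd:(0,1)\to[0,1]
 \quad\Longleftrightarrow\quad \alpha\ge\ve(1-\ve)
\end{equation}
(Theorem \ref{th:main}). The threshold does not depend on the shape of the kernel, and for $\varphi_n$ it reads $\alpha\ge(n-1)/n^2$. As a consequence, the nonlocal gradient flow turns into a classical total variation flow after a finite waiting time. For unbounded data the limit is still reached if the primitive of $\fd$ lies in the Zygmund class, for instance if $\fd\in BMO$. With bounded kernels it is never reached unless the primitive is log-Lipschitz (Theorem \ref{th:zyg}). On convex domains of dimension $N\ge2$ it is never reached unless $u$ is constant.

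We then put the same question to the piecewise constant finite element schemes of \cite{PS}. In one dimension we prove
\begin{equation}\label{eq:dom}
 -(D\fd)^-\le Du_\varphi\le (D\fd)^+
\end{equation}
for every $\alpha$ and every radially decreasing kernel, including the fractional ones (Theorem \ref{th:dom}). It follows that these schemes commit no error other than averaging the data. The two-dimensional scheme of \cite{PS} does not have this property.

To our knowledge, the earlier results that relate $u_\varphi$ to $u$ are all asymptotic. A recent general treatment, based on $K$-functionals, is due to Dom\'{\i}nguez and Milman \cite{DM}. The $K$-functional of the pair $(L^1,BV)$ is classically equivalent to the $L^1$-modulus of continuity up to constant factors. For \eqref{eq:main} no factor may be lost, and our main tool, Lemma \ref{le:flat}, is an inequality of this type with constant one. For the minimizer $u$ of the local problem, \eqref{eq:dom} is known: see Overgaard \cite{Ove}, and Bonforte and Figalli \cite{BF} for related properties of the flow. Preservation of piecewise constancy by the local anisotropic model is treated in \cite{KSS}. For the theory of nonlocal total variations with a fixed kernel we refer to \cite{MRT,BS}.

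\bigskip\textbf{Notations.}
Unless stated otherwise, $\Omega=(0,1)$. A \emph{kernel} is an even function $\varphi\ge0$ on $\R$ with integral one. It is \emph{decreasing} if it is nonincreasing on $(0,\infty)$. Its \emph{horizon} is the least $\ve\in(0,\infty]$ such that $\varphi=0$ almost everywhere outside $[-\ve,\ve]$. With $k(r):=2\varphi(r)/r$ we have
\[
 \Reg_\varphi(v)=\iint_{0<s<t<1}k(t-s)\,|v(t)-v(s)|\,ds\,dt,\qquad \int_0^\infty r\,k(r)\,dr=1 .
\]
The \emph{box kernels} are $\beta_\tau:=\frac1{2\tau}\chi_{[-\tau,\tau]}$. By the layer cake formula, for every decreasing kernel with finite horizon $\ve$ there is a probability measure $\mu$ on $(0,\ve]$ with
\begin{equation}\label{eq:mix}
 \Reg_\varphi=\int\Reg_{\beta_\tau}\,d\mu(\tau).
\end{equation}

We write $\inner{\cdot}{\cdot}$ for the inner product of $L^2(\Omega)$, $|E|$ for Lebesgue measure, and $\osc v$ for the difference of the essential supremum and infimum of $v$. The positive and negative parts of the measure $Dv$ are $(Dv)^\pm$. A \emph{binary step function} takes the values $0$ and $1$ and has finitely many jumps. Its \emph{runs} are the maximal intervals on which it is constant. For a continuous function $g$ on a compact interval $I$, the Zygmund seminorm is
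\[
 [g]:=\sup\Big\{\frac{|g(x+h)-2g(x)+g(x-h)|}{h}\;:\;h>0,\ x\pm h\in I\Big\}.
\]

\section{Variational Analysis}

We first express the identity $u_\varphi=u$ in terms of $u$ alone. Let $J:L^2(\Omega)\to[0,\infty]$ be a lower semicontinuous seminorm. By convex analysis, $v$ minimizes $\frac12\|\cdot-\fd\|_2^2+\alpha J$ if and only if $p=(\fd-v)/\alpha$ satisfies
\begin{equation}\label{eq:opt}
 \inner pv=J(v)\qquad\text{and}\qquad \inner pw\le J(w)\ \text{ for all }w\in L^2(\Omega).
\end{equation}
Throughout this section we put
\[
 q:=\frac{\fd-u}{\alpha},\qquad z(x):=-\int_0^xq(s)\,ds .
\]
For the total variation, \eqref{eq:opt} is equivalent to the taut string conditions (see \cite{Gra,Ove})
\begin{equation}\label{eq:taut}
 z(0)=z(1)=0,\qquad |z|\le1,\qquad z=\pm1\ \text{ on }\supp(Du)^\pm .
\end{equation}
Since $\inner qu=|Du|$, we have $u_\varphi=u$ if and only if the following two conditions hold:
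\begin{itemize}
\item[(A)] $\Reg_\varphi(u)=|Du|$;
\item[(B)] $\inner qv\le\Reg_\varphi(v)$ for all $v\in L^2(\Omega)$.
\end{itemize}

Condition (A) is the easier one. It is governed by the concave function
\begin{equation}\label{eq:m}
 m(x):=\Reg_\varphi(\chi_{(0,x)})=\int_0^1\min(r,x,1-x,1-r)\,k(r)\,dr .
\end{equation}
If $\varphi$ has horizon $\ve$, then $m(x)\le1$, with equality exactly for $\ve\le x\le1-\ve$.

\begin{lemma}\label{le:eq}
Let $\varphi$ have horizon $\ve$ and let $v\in BV(\Omega)$. Then
\[
 \Reg_\varphi(v)\le\int_\Omega m\,d|Dv|\le|Dv| .
\]
Equality holds throughout if the sets $\supp(Dv)^+$, $\supp(Dv)^-$ and $\partial\Omega$ have mutual distances at least $\ve$.
\end{lemma}
\begin{proof}
For almost all $s<t$ we have $|v(t)-v(s)|\le|Dv|((s,t))$. Multiply by $k(t-s)$ and apply Fubini's theorem. Under the additional hypothesis, $Dv$ has only one sign on each interval shorter than $\ve$, and $m=1$ on its support.
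\end{proof}

Next we reduce the class of functions on which (B) has to be tested.

\begin{lemma}\label{le:dense}
Let $\varphi$ be decreasing.
\begin{enumerate}
\item For every $v\in L^2(\Omega)$ there are $v_h\in W^{1,1}(\Omega)$ with $v_h\to v$ in $L^2(\Omega)$ and $\limsup_{h\to0}\Reg_\varphi(v_h)\le\Reg_\varphi(v)$.
\item Condition (B) holds if its inequality holds for all $v\in W^{1,1}(\Omega)$, or if it holds for all binary step functions.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v_h(x):=\frac1h\int_0^hv((1-h)x+s)\,ds$. Since $k$ is nonincreasing, convexity and a change of variables give $\Reg_\varphi(v_h)\le(1-h)^{-2}\Reg_\varphi(v)$. This proves the first assertion and the first half of the second.

If $v\in W^{1,1}(\Omega)$, then $\chi_{\{v>t\}}$ agrees almost everywhere with a binary step function for almost every $t$. Both $\Reg_\varphi(v)$ and, as $q$ has mean zero, $\inner qv$ are the integrals over $t$ of their values at $\chi_{\{v>t\}}$. This proves the remaining half.
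\end{proof}

The following lemma is the key to \eqref{eq:main}. Its proof removes oscillations by cutting them out of the interval, shortest first. This deletion rule is borrowed from rainflow counting in the theory of hysteresis (see \cite{BrS}).

\begin{lemma}\label{le:flat}
For every $\tau>0$ and every binary step function $v$ there is a binary step function $w$ with
\[
 |Dw|+\frac1\tau\|v-w\|_1\le\Reg_{\beta_\tau}(v).
\]
\end{lemma}
\begin{proof}
We prove this on intervals of arbitrary length. After rescaling, $\tau=1$, so that $k(r)=1/r$ for $r\le1$ and $k(r)=0$ otherwise. We write $\Reg$ for the corresponding functional and use induction on the number of runs.

If $v$ is constant, or if all runs have length at least one, then $w=v$ works by Lemma \ref{le:eq}. Otherwise let $I$ be a shortest run and $\ell<1$ its length. Two adjacent intervals of length $\ell$ that carry different values contribute to $\Reg$ the amount
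\[
 \gamma:=\int_0^\ell\!\int_0^\ell k(s+t)\,ds\,dt\ge\int_0^\ell r\,k(r)\,dr=\ell .
\]

Suppose first that $I$ is the first or the last run, and let $\tilde v$ be the restriction of $v$ to the rest of the interval. The run next to $I$ has length at least $\ell$, so $\Reg(v)\ge\Reg(\tilde v)+\ell$. Take $\tilde w$ for $\tilde v$ from the induction hypothesis and extend it to $I$ without a new jump. The $L^1$-distance grows by at most $\ell$, and the claim follows.

Now let $I$ be an interior run. Replacing $v$ by $1-v$ if necessary, we assume $v=1$ on $I$. Then $v=0$ on the intervals $I_-$ and $I_+$ of length $\ell$ that adjoin $I$ on the left and on the right. Let $A$ be the part of the domain to the left of $I_-$ and $B$ the part to the right of $I_+$; they may be empty. Define $\tilde v$ by cutting out $I\cup I_+$ and moving $B$ to the left by $2\ell$. Then $\tilde v$ has fewer runs than $v$.

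Let $a(s)$ be the value of $v$ at the point of $A$ at distance $s$ from $I_-$, and $b(t)$ its value at the point of $B$ at distance $t$ from $I_+$. For $j=1,2$ put
\[
 k_j(s):=\int_{j\ell}^{(j+1)\ell}k(s+r)\,dr,\qquad
 d_j(r):=k(r+j\ell)-k(r+(j+1)\ell)\ge0 .
\]
The interactions within $A$, within $B$, of $A$ with $I_-$, and of $B$ with $I_+$ all reappear unchanged in $\Reg(\tilde v)$. Therefore
\begin{align*}
 \Reg(v)-\Reg(\tilde v)=2\gamma&+\int_0^{|A|}\big((1-a)k_1+ak_2\big)\,ds+\int_0^{|B|}\big((1-b)k_1+bk_2\big)\,dt\\
 &-\int_0^{|A|}\!\int_0^{|B|}|a(s)-b(t)|\,(d_1+d_2)(s+t)\,dt\,ds .
\end{align*}
In the last integral we use $|a-b|\le(1-a)+(1-b)$ for the term with $d_1$, and $|a-b|\le a+b$ for the term with $d_2$. Since $\int_0^\infty d_j(s+t)\,dt=k_j(s)$, the last integral is then at most the sum of the two preceding ones. Hence
\[
 \Reg(v)\ge\Reg(\tilde v)+2\ell .
\]
Take $\tilde w$ for $\tilde v$ from the induction hypothesis and reinsert the deleted interval, with a one-sided limit of $\tilde w$ at the cut as its value. The resulting function satisfies $|Dw|=|D\tilde w|$ and $\|v-w\|_1\le\|\tilde v-\tilde w\|_1+2\ell$, which completes the induction.
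\end{proof}

\begin{proposition}\label{pr:res}
Let $\varphi$ be decreasing with horizon $\ve<\infty$. If $\|\fd-u\|_\infty\le\alpha/\ve$, then $u_\varphi=u$.
\end{proposition}
\begin{proof}
We have $|z'|=|q|\le1/\ve$, so the sets $\{z=1\}$, $\{z=-1\}$ and $\partial\Omega$ have mutual distances at least $\ve$. Thus (A) follows from \eqref{eq:taut} and Lemma \ref{le:eq}. For $\tau\le\ve$ and $v,w$ as in Lemma \ref{le:flat},
\[
 \inner qv=\inner qw+\inner q{v-w}\le|Dw|+\frac1\tau\|v-w\|_1\le\Reg_{\beta_\tau}(v).
\]
Now \eqref{eq:mix} and Lemma \ref{le:dense} give (B).
\end{proof}

To reach the exact threshold when $u$ is constant, we need the following special case of a rearrangement inequality of Garsia and Rodemich \cite{GR}.

\begin{theorem}\label{th:gr}
Let $E\subset\Omega$ be measurable and $r>0$. The measure of the set $\{(x,y)\in E\times(\Omega\setminus E):|x-y|\le r\}$ does not increase when $E$ is replaced by $(0,|E|)$.
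\end{theorem}

Applying the layer cake formula to $k$, we get $\Reg_\varphi(\chi_E)\ge m(|E|)$ for every decreasing kernel.

\begin{theorem}\label{th:main}
Let $\varphi$ be decreasing with horizon $\ve\le1/2$, and let $M>0$. Then $u_\varphi=u$ for all data with $\osc\fd\le M$ if and only if
\[
 \alpha\ge\ve(1-\ve)M .
\]
\end{theorem}
\begin{proof}
We may add a constant to $\fd$ and multiply $\fd$ and $\alpha$ by a common factor. So we assume $M=1$ and $0\le\fd\le1$.

Let $\alpha<\ve(1-\ve)$. Choose $\ell<\ve$ with $\alpha<\ell(1-\ell)$ and take $\fd=\chi_{(0,\ell)}$. By \eqref{eq:taut}, $u$ equals $1-\alpha/\ell$ on $(0,\ell)$ and the smaller value $\alpha/(1-\ell)$ on $(\ell,1)$. Hence $\Reg_\varphi(u)=m(\ell)|Du|<|Du|$, and (A) fails.

Now let $\alpha\ge\ve(1-\ve)$. If
\begin{equation}\label{eq:range}
 \ve\le u\le1-\ve,
\end{equation}
then $|\fd-u|\le1-\ve\le\alpha/\ve$, and Proposition \ref{pr:res} applies.

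We claim that \eqref{eq:range} holds whenever $u$ is not constant. For $E_t:=\{u>t\}$ we have $\inner q{\chi_{E_t}}\le|D\chi_{E_t}|$, and both sides have the integral $|Du|$ with respect to $t$. So for almost every $t$ between the essential infimum and supremum of $u$ we have $\inner q{\chi_{E_t}}=|D\chi_{E_t}|\ge1$. As $q$ has mean zero, this gives
\[
 \alpha\le\int_{E_t}(\fd-u)\,dx\le(1-t)|E_t|,\qquad
 \alpha\le\int_{\Omega\setminus E_t}(u-\fd)\,dx\le t\,(1-|E_t|).
\]
It follows that $0<t<1$ and $\frac\alpha{1-t}+\frac\alpha t\le1$. Thus $t(1-t)\ge\alpha\ge\ve(1-\ve)$, that is, $\ve\le t\le1-\ve$. This proves the claim.

It remains to treat a constant $u=c=\int_\Omega\fd\,dx$ outside $[\ve,1-\ve]$. By symmetry we assume $c<\ve$, and the case $c=0$ is trivial. Condition (A) is clear. For measurable $E$ we have $\alpha\inner q{\chi_E}\le\min(|E|,c)-c|E|$. By Theorem \ref{th:gr} and Lemma \ref{le:dense}, (B) will therefore follow from
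\[
 \min(x,c)-cx\le\alpha\,m(x)\qquad(0\le x\le1).
\]
The left side vanishes at $0$ and $1$ and is affine on either side of $c$. Since $m$ is concave, it suffices to check $x=c$. For the box kernel $\beta_\tau$ with $\tau\le\ve$, formula \eqref{eq:m} at $c$ gives $\zeta(1-\ln\zeta)$ with $\zeta=\min(1,c/\tau)$, and this expression increases with $\zeta$. With $\xi:=c/\ve$, we obtain from \eqref{eq:mix} that $m(c)\ge\xi(1-\ln\xi)\ge\xi(2-\xi)$. Hence
\[
 \alpha\,m(c)-c(1-c)\ge c\big((1-\ve)(2-\xi)-(1-\ve\xi)\big)=c\,(1-2\ve)(1-\xi)\ge0. \qedhere
\]
\end{proof}

The same threshold applies to the gradient flow. We derive this with the homogeneity argument of B\'enilan and Crandall \cite{BC}.

\begin{corollary}
Let $\varphi$ be as in Theorem \ref{th:main}, and let $v(t)$ be the $L^2$-gradient flow of $\Reg_\varphi$ starting from $\fd\in L^\infty(\Omega)$. For $t\ge\ve(1-\ve)\osc\fd$, the function $v(t)$ has bounded variation and evolves by the gradient flow of the total variation.
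\end{corollary}
\begin{proof}
We normalize so that $0\le\fd\le1$ and $\osc\fd=1$. For $t>0$ the right derivative $v'(t)$ exists and lies in $-\partial\Reg_\varphi(v(t))$ (see \cite{Bre}). The flow preserves order, because
\[
 \Reg_\varphi(\max(v,w))+\Reg_\varphi(\min(v,w))\le\Reg_\varphi(v)+\Reg_\varphi(w).
\]
For $0<\lambda<1$, the flow starting from $\lambda\fd\le\fd$ is $\lambda v(t/\lambda)$. Hence $v(t)/t$ is nonincreasing, and so is $(1-v(t))/t$ by symmetry. This means that $g:=v(t)-tv'(t)$ takes values in $[0,1]$. Now $v(t)$ minimizes $\Fun_\varphi$ for the data $g$ and $\alpha=t$. By Theorem \ref{th:main} it also minimizes $\Fun$, so $-v'(t)$ is a subgradient of the total variation at $v(t)$.
\end{proof}

\begin{remark}
Neither hypothesis on the kernel can simply be dropped. If the horizon exceeds $1/2$, then $m<1$ everywhere, and (A) fails unless $u$ is constant.

Suppose next that $\ve<1/2$ but $\varphi(r)\to0$ as $r\to0$. Let $\alpha<1/4$, let $\ell>0$ be small, and put $a=\frac12-\ell$. Take $\fd=\chi_E$ with $E=(a,\frac12)\cup(1-a,1)$. By \eqref{eq:taut}, $u$ takes the values $\alpha/a$, $1/2$, $1-\alpha/a$, with jumps at $a$ and $1-a$. Writing $|d|=d+2\max(-d,0)$ in the definition of $\Reg_\varphi$, we find
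\[
 \Reg_\varphi(\chi_E)=1+2\int_0^\ell\!\int_0^\ell k(s+t)\,ds\,dt=1+o(\ell),
 \qquad \inner q{\chi_E}=1+\frac\ell{2\alpha}.
\]
So (B) fails for small $\ell$, however small the horizon is.
\end{remark}

We turn to unbounded data. Here we prove (B) by writing $z$ as a superposition of characteristic functions of intervals. The construction uses envelopes of parabolas, which are familiar from Lasry--Lions regularization \cite{LL}.

\begin{lemma}\label{le:par}
Let $g\in C([a,b])$ with $g(a)=g(b)=0$ and $[g]\le Z$, where $Z>0$. Then there is a measurable function $\rho$ with
\[
 g(x)=\iint_{a<s<x<t<b}\rho(s,t)\,ds\,dt\quad(a\le x\le b),\qquad|\rho(s,t)|\le\frac{3Z}{t-s}.
\]
If $g\ge0$, one can achieve $0\le\rho(s,t)\le Z/(t-s)$.
\end{lemma}
\begin{proof}
Let first $g\ge0$. For $\lambda\ge0$ define $g_\lambda$ by requiring that $g_\lambda+\lambda x^2$ be the convex envelope of $g+\lambda x^2$ on $[a,b]$. Explicitly,
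\begin{equation}\label{eq:env}
 g_\lambda(x)=\min_{a\le c\le x\le d\le b}\big(l_{c,d}(x)+\lambda(x-c)(d-x)\big),
\end{equation}
where $l_{c,d}$ interpolates $g$ affinely at $c$ and $d$, and $l_{x,x}(x):=g(x)$. The function $g_\lambda(x)$ is continuous in $x$, and it is Lipschitz in $\lambda$ uniformly in $x$. Moreover $g_0=0$.

Let $O_\lambda$ be the open set $\{g_\lambda<g\}$. If $x$ lies in a component $(c,d)$ of $O_\lambda$, then this pair attains the minimum in \eqref{eq:env}. If $x\notin O_\lambda$, then $c=d=x$ attains it. At the midpoint $x$ of a component of length $2h$ we obtain
\[
 2\lambda h^2<2g(x)-g(x-h)-g(x+h)\le Zh .
\]
Thus every component of $O_\lambda$ is shorter than $Z/\lambda$. In particular $g_\lambda\to g$ as $\lambda\to\infty$.

Wherever $\lambda\mapsto g_\lambda(x)$ is differentiable, its derivative equals $(x-c)(d-x)$ for a minimizing pair. This is the area of the set of pairs $(s,t)$ with $s<x<t$ and $[s,t]\subset O_\lambda$. Integrating over $\lambda$ gives the required representation with
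\[
 \rho(s,t):=\big|\{\lambda>0:[s,t]\subset O_\lambda\}\big|\le\frac Z{t-s}.
\]

For $g$ of arbitrary sign we put $\psi(r):=r\ln r$ and
\[
 G(x):=\iint_{a<s<x<t<b}\frac{ds\,dt}{t-s}=\psi(b-a)-\psi(x-a)-\psi(b-x).
\]
For $r\ge h$ the second difference $\psi(r+h)-2\psi(r)+\psi(r-h)$ is positive and decreasing in $r$, and it equals $2h\ln2$ at $r=h$. Hence $[g+ZG]\le(1+4\ln2)Z\le4Z$. At an interior point $x$, with step $h=\min(x-a,b-x)$, the second difference of $g+ZG$ is at most $(1-2\ln2)Zh<0$. So $g+ZG$ attains its minimum at an endpoint and is nonnegative. Apply the first part to $g+ZG$ and subtract $Z/(t-s)$.
\end{proof}

\begin{theorem}\label{th:zyg}
Let $\fd\in L^2(\Omega)$, $\alpha>0$ and $F(x):=\int_0^x\fd(s)\,ds$.
\begin{enumerate}
\item If $[F]<\infty$, there is $\ve_0>0$ such that $u_\varphi=u$ for every decreasing kernel with horizon at most $\ve_0$.
\item If $u_\varphi=u$ for one bounded kernel, there is $C$ such that
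\[
 |F(y)-F(x)|\le C\,(y-x)\Big(1+\ln\frac1{y-x}\Big)\qquad(0\le x<y\le1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the first assertion. The sets $\{z=1\}$, $\{z=-1\}$ and $\partial\Omega$ are compact and disjoint, so (A) holds for small horizons by Lemma \ref{le:eq}. By \eqref{eq:mix} it is enough to prove (B) for $\beta_\ve$ and all small $\ve$. Thus $k(r)=1/(\ve r)$ for $r\le\ve$. We shall construct $\sigma$ with
\begin{equation}\label{eq:rep}
 z(x)=\iint_{0<s<x<t<1}\sigma(s,t)\,ds\,dt,\qquad|\sigma(s,t)|\le k(t-s).
\end{equation}
This yields (B) by Lemma \ref{le:dense}, because for $v\in W^{1,1}(\Omega)$
\[
 \inner qv=\int_\Omega zv'\,dx=\iint_{0<s<t<1}\sigma(s,t)\big(v(t)-v(s)\big)\,ds\,dt\le\Reg_{\beta_\ve}(v).
\]

Since $u$ is bounded, $[z]<\infty$. Fix $\eta:=1/500$ and $\hat z\in C_c^\infty(\Omega)$ with $|\hat z-(1+\eta)z|\le\eta/8$. We extend $\hat z$ by zero, denote its Lipschitz constant by $L$, and let $\bar z$ be its truncation to $[-1,1]$. If $L\ve\le\eta/8$, $x\in\Omega$ and $|s-x|\le\ve$, then $|\hat z(s)-(1+\eta)z(x)|\le\eta/4$. Consequently
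\begin{equation}\label{eq:near}
 |\bar z(s)-z(x)|\le2\eta,\qquad\text{and}\qquad
 \pm(\bar z(s)-z(x))\ge0\ \text{ if }\pm z(x)\ge\tfrac14 .
\end{equation}

Let $\ve$ also be smaller than the distance from $\supp\bar z$ to $\partial\Omega$. Then
\[
 z_0(x):=\iint_{0<s<x<t<1}\bar z(s)\,k(t-s)\,ds\,dt
\]
is the convolution of $\bar z$ with a probability density supported in $[0,\ve]$. The remainder $e:=z_0-z$ vanishes at $0$ and $1$ and satisfies $[e]\le2L+[z]$. By \eqref{eq:near}, $|e|\le2\eta$, and $\pm e\ge0$ where $\pm z\ge1/4$.

Let $\theta_i$ be the hat functions of a uniform grid on $[0,1]$ with mesh size in $[\ve/4,\ve/2]$, and let $I_i\subset[0,1]$ be their supports. Each $e\theta_i$ vanishes at both ends of $I_i$. Its second difference at $x$ equals $\theta_i(x)$ times that of $e$, plus $\sum_\pm e(x\pm h)(\theta_i(x\pm h)-\theta_i(x))$. For small $\ve$ this gives
\[
 [e\theta_i]\le[e]+\frac{16\eta}\ve\le\frac{17\eta}\ve .
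\]
Let $\rho_i$ represent $e\theta_i$ on $I_i$ as in Lemma \ref{le:par}, with $\pm\rho_i\ge0$ whenever $\pm e\ge0$ on $I_i$. Extend $\rho_i$ by zero and put
\[
 \sigma(s,t):=\bar z(s)\,k(t-s)-\sum_i\rho_i(s,t).
\]
The identity in \eqref{eq:rep} holds by construction. At most two of the $\rho_i$ are nonzero at any point, and all vanish for $t-s>\ve$. Hence
\[
 \sum_i|\rho_i(s,t)|\le102\,\eta\,k(t-s)\le\tfrac14k(t-s).
\]
This proves the bound in \eqref{eq:rep} when $|\bar z(s)|\le3/4$. If $\bar z(s)>3/4$, then \eqref{eq:near} shows that $z\ge1/4$ on every $I_i$ containing $s$. The corresponding $\rho_i$ are nonnegative, so $0\le\sigma(s,t)\le k(t-s)$. The case $\bar z(s)<-3/4$ is symmetric.

For the second assertion we test (B) with $\pm\chi_{(x,y)}$. With $\ell=y-x$ we get
\[
 |z(y)-z(x)|\le2\int_0^1\min(r,\ell)\,k(r)\,dr\le4\|\varphi\|_\infty\,\ell\Big(1+\ln\frac1\ell\Big).
\]
The claim follows because $F+\alpha z$ has the bounded derivative $u$.
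\end{proof}

The condition $[F]<\infty$ says that the means of $\fd$ over adjacent intervals of equal length differ by a bounded amount. It therefore holds for $\fd\in BMO$. For the data $\fd(x)=\big|\ln|x-\frac12|\big|^\kappa$, $\kappa>0$, the theorem shows that $u_{\varphi_n}=u$ for all large $n$ if $\kappa\le1$, and for no $n$ if $\kappa>1$. We do not decide the question for data that lie between the two conditions of the theorem.

We close this section by showing that the limit is not reached in higher dimensions.

\begin{proposition}\label{pr:high}
Let $N\ge2$, let $\Omega\subset\R^N$ be bounded, open and convex, and let $\varphi$ be a radially decreasing probability density. Then $\Reg_\varphi(v)<K_{1,N}|Dv|$ for every nonconstant $v\in BV(\Omega)$. In particular, $u_\varphi=u$ is possible only if $u$ is constant.
\end{proposition}
\begin{proof}
Slicing in the direction of $h\in\R^N$ gives
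\[
 \int_{\Omega\cap(\Omega-h)}|v(x+h)-v(x)|\,dx\le\int_\Omega\vartheta(y,h)\,d|h\cdot Dv|(y),
\]
where $\vartheta(y,h)\le1$ is the measure of the set of $t\in(0,1)$ for which $y-th$ and $y+(1-t)h$ lie in $\Omega$. Integration against $\varphi(h)/|h|$ yields $\Reg_\varphi(v)\le K_{1,N}|Dv|$.

Suppose that equality holds, and let $\varphi>0$ on the ball of radius $r$ about the origin. For $|Dv|$-almost every $y$ we then have $\vartheta(y,h)=1$ for almost all $|h|<r$. So $Dv$ vanishes on the set of points of $\Omega$ at distance less than $r$ from $\partial\Omega$. This set is connected, so we may assume that $v=0$ there and extend $v$ by zero. Equality further gives
\begin{equation}\label{eq:shift}
 \|v(\cdot+h)-v\|_{L^1(\R^N)}=|h\cdot Dv|(\R^N)
\end{equation}
for almost all $|h|<r$, and by continuity for all $|h|\le r$.

Assume $v\ne0$. Let $x_0$ be a point of $\supp v$ of maximal norm, and choose $h\perp x_0$ with $|h|=r$. Lines parallel to $h$ that pass close to $x_0$ meet $\supp v$ within a segment shorter than $r$. On a set of such lines of positive measure the restriction $w$ of $v$ is not zero, and there
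\[
 \|w(\cdot+r)-w\|_1\le2\|w\|_1<2r\|w\|_\infty\le r|Dw| .
\]
As $\|w(\cdot+r)-w\|_1\le r|Dw|$ on almost every line, this contradicts \eqref{eq:shift}.

Finally, if $u_\varphi=u$, then \eqref{eq:opt} gives $\Reg_\varphi(u)=K_{1,N}|Du|$.
\end{proof}

\section{Exactness of the Finite Element Schemes}

Several of the numerical schemes in \cite{PS} arise by restricting $\Fun_\varphi$ to piecewise constant functions. In this section we determine whether the restriction changes the minimizer when the data are themselves piecewise constant.

\subsection{The One-dimensional Case}

Let $\varphi$ be a decreasing kernel with arbitrary horizon. Let $V_n$ be the space of functions with constant values $a_1,\dots,a_n$ on the cells $(\frac{i-1}n,\frac in)$, and let $\Pi_n$ be the orthogonal projection onto $V_n$. Denote the values of $\Pi_n\fd$ by $f_1,\dots,f_n$. Up to an additive constant, the restriction of $\Fun_\varphi$ to $V_n$ is
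\begin{equation}\label{eq:disc}
 \frac1{2n}\sum_i(a_i-f_i)^2+\alpha\sum_{i<j}\omega_{j-i}|a_j-a_i|,\qquad
 \omega_l:=\int_0^{1/n}\!\!\int_0^{1/n}k\Big(\frac ln+t-s\Big)\,ds\,dt .
\end{equation}
The weights satisfy $\infty>\omega_1\ge\omega_2\ge\dots\ge0$. Two instances are computed in \cite{PS}. The kernel $\beta_{1/n}$ gives the standard scheme, whose only nonzero weight is $\omega_1=1$. The kernel $\beta_{2/n}$ gives $\omega_1=\ln2$ and $\omega_2=(1-\ln2)/2$.

\begin{lemma}\label{le:disc}
For the minimizer of \eqref{eq:disc}, each difference $a_{i+1}-a_i$ lies between $0$ and $f_{i+1}-f_i$.
\end{lemma}
\begin{proof}
The optimality condition reads
\[
 f_i-a_i=n\alpha\,p_i,\qquad p_i=\sum_{j\ne i}\omega_{|i-j|}s_{i,j},
\]
where $s_{i,j}=-s_{j,i}$ is a subgradient of the absolute value at $a_i-a_j$. Suppose that $a_{i+1}>a_i$. Then $s_{i+1,i}=1$, and $s_{i+1,j}\ge s_{i,j}$ for $j\ne i,i+1$. Therefore
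\[
 p_{i+1}-p_i\ge2\omega_1+\sum_{j\ne i,i+1}\big(\omega_{|i+1-j|}-\omega_{|i-j|}\big)s_{i,j}
 \ge2\omega_1-2\sum_{l\ge1}(\omega_l-\omega_{l+1})\ge0 .
\]
This means $a_{i+1}-a_i\le f_{i+1}-f_i$. The case $a_{i+1}<a_i$ is symmetric.
\end{proof}

\begin{theorem}\label{th:dom}
Let $\varphi$ be decreasing, $\alpha>0$ and $\fd\in L^2(\Omega)$. If $\fd$ has bounded variation on an open interval $I\subset\Omega$, then so has $u_\varphi$, and
\[
 -(D\fd)^-\le Du_\varphi\le(D\fd)^+\qquad\text{as measures on }I .
\]
\end{theorem}
\begin{proof}
Let $u_n$ minimize $\Fun_\varphi$ over $V_n$. Every $w\in BV(\Omega)$ satisfies
\[
 \Reg_\varphi(w)\le\int_0^1\min\big(r|Dw|,\,2\|w\|_1\big)\,k(r)\,dr .
\]
By dominated convergence, $\Reg_\varphi(v-\Pi_nv)\to0$ for $v\in W^{1,1}(\Omega)$. Together with Lemma \ref{le:dense} this gives $\Fun_\varphi(u_n)\to\Fun_\varphi(u_\varphi)$. Since $\frac12\|u_n-u_\varphi\|_2^2\le\Fun_\varphi(u_n)-\Fun_\varphi(u_\varphi)$, we conclude that $u_n\to u_\varphi$ in $L^2(\Omega)$.

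On $I$ write $\fd=g^+-g^-$ with $Dg^\pm=(D\fd)^\pm$. By Lemma \ref{le:disc}, the functions $\Pi_ng^+-u_n$ and $\Pi_ng^-+u_n$ are nondecreasing on the union of the cells contained in $I$. Hence their limits $g^+-u_\varphi$ and $g^-+u_\varphi$ are nondecreasing on $I$, which is the assertion.
\end{proof}

\begin{corollary}\label{co:fem}
Let $\varphi$ be decreasing with horizon $\ve$. Let $V$ be the space of piecewise constant functions on any finite partition of $\Omega$ into intervals, let $\Pi$ be the orthogonal projection onto $V$, and let $u_V$ minimize $\Fun_\varphi$ over $V$.
\begin{enumerate}
\item For the data $\Pi\fd$, the function $u_V$ minimizes $\Fun_\varphi$ over all of $L^2(\Omega)$. In particular, $\|u_V-u_\varphi\|_2\le\|\fd-\Pi\fd\|_2$.
\item For these data $u_V$ also minimizes $\Fun$, provided that all cells have length at least $\ve$, or that $\ve\le1/2$ and $\alpha\ge\ve(1-\ve)\osc\Pi\fd$.
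\end{enumerate}
\end{corollary}
\begin{proof}
On $V$, replacing $\fd$ by $\Pi\fd$ changes $\Fun_\varphi$ only by a constant. By Theorem \ref{th:dom}, the unrestricted minimizer for $\Pi\fd$ is constant on each cell, so it equals $u_V$. The estimate holds because proximal mappings are nonexpansive.

The minimizer of $\Fun$ for the data $\Pi\fd$ also lies in $V$, since $\Pi$ does not increase the total variation. If all cells have length at least $\ve$, then $\Fun=\Fun_\varphi$ on $V$ by Lemma \ref{le:eq}. The other case is Theorem \ref{th:main}.
\end{proof}

Thus, for data in $V_n$ and every $\alpha$, the first scheme of \cite{PS} solves the nonlocal and the local problem at once. The second scheme always solves its own nonlocal problem. For $n\ge4$ it returns the same vector as the first one as soon as $\alpha\ge\frac2n(1-\frac2n)\osc\fd$.

\subsection{The Two-dimensional Case}

Let $\Omega=(0,1)^2$ and $\varphi=\frac{n^2}\pi\chi_{B(0,1/n)}$. Let $V$ be the space of functions that are constant on the squares of the grid with mesh size $1/n$, and let $\Pi$ be the orthogonal projection onto $V$. By the computation in \cite{PS}, the value of $\Reg_\varphi$ on $V$ is the sum of the absolute differences over pairs of adjacent squares. Lateral pairs have the weight $\frac4{3\pi n}$ and diagonal pairs have the weight $\frac1{3\pi n}$. These weights rule out an analogue of Corollary \ref{co:fem}.

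\begin{proposition}
Let $n\ge8$, $v(x)=x_1+x_2$ and $\fd=\Pi v$. Then $u_\varphi\notin V$ for all sufficiently small $\alpha$.
\end{proposition}
\begin{proof}
Since $K_{1,2}=2/\pi$, the above weights and Proposition \ref{pr:high} give
\[
 \Reg_\varphi(\Pi v)=\frac{8(1-\frac1n)+2(1-\frac1n)^2}{3\pi}>\frac{2\sqrt2}\pi\ge\Reg_\varphi(v).
\]
Suppose that $u_\varphi\in V$ along a sequence $\alpha\to0$. Then $p=(\Pi v-u_\varphi)/\alpha$ lies in $V$, and \eqref{eq:opt} with $J=\Reg_\varphi/K_{1,2}$ yields
\[
 J(v)\ge\inner pv=\inner p{\Pi v}=J(u_\varphi)+\alpha\|p\|_2^2\ge J(u_\varphi).
\]
As $\alpha\to0$ we have $u_\varphi\to\Pi v$ in $L^2(\Omega)$. Lower semicontinuity gives $J(v)\ge J(\Pi v)$, a contradiction.
\end{proof}

\end{document}
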